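# Safe Stabilizing Linear Feedback on the Safe Set: Exact Conditions and a Complexity Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-order control barrier function (HOCBF) constraints guarantee safety as soon as they hold on the safe set. For linear systems with affine constraints, recent work characterized the stabilizing linear gains that satisfy them on the whole state space. We ask what happens when they are imposed only on the safe set, which we assume contains the origin and has nonempty interior. We give necessary and sufficient conditions for a stabilizing gain to exist. Their complexity is governed by an index $\kappa$, which is at most the number of inputs, at most the number of constraints active at the origin, and zero for bounded safe sets. For rational data, existence is decidable in polynomial time if $\kappa\le1$, is NP-complete under any fixed bound $\kappa\le k$ with $k\ge2$, and is $\exists\mathbb R$-complete in general. The same trichotomy holds for the classical problem of stabilizing by linear feedback while keeping such a polyhedron invariant. Finally, meeting a bound on the sensitivity peak, or on the quadratic cost from a given state, is NP-hard even with two inputs and the origin in the interior of the safe set.

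## I. Introduction

Control barrier functions (CBFs) [1] and their high-order versions [2] turn state constraints into inequalities on the input. These inequalities say nothing about stability, and enforcing them can leave unstable internal dynamics [3].

For linear systems with affine constraints, Mestres, Mousavi, Ong, and Ames [4] determined when a *linear* feedback both stabilizes the origin and satisfies the HOCBF constraints. They obtained optimal gains from a Riccati equation and certified margins with a linear matrix inequality (LMI). Their constraints are imposed at every state, although, as they note, safety needs them only on the safe set. The global requirement is restrictive: no linear gain meets it for a double integrator with position and velocity limits. This raises the question of which parts of their theory survive without it.

The question is related to the linear constrained regulation problem [5]–[7]. There, invariance of a polyhedron is a linear condition on the gain and a multiplier. Stability is usually added by requiring contractivity, which is not necessary (see Section VI). The link between the lines contained in the polyhedron and the zero dynamics is known [6], [8]. Design methods exist for equilibria on the boundary [9], and the case of the orthant is a linear program (LP) [10]. The work [11] certifies pointwise feasibility of HOCBF constraints on the safe set, without requiring linearity or stability.

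On the negative side, finding a Hurwitz matrix in a polytope is NP-hard [12], even for Metzler matrices [13]. Static output feedback stabilization is NP-hard [14], and is $\exists\mathbb R$-complete already with two inputs [15]. Verifying control invariance of a polytope under input constraints is coNP-complete in discrete time [16]. These results do not settle our question, in which the family of gains is dictated by state constraints alone. To our knowledge, its complexity has not been determined.

We make four contributions. First, we show that all safe gains share one block triangular form. We deduce exact conditions for safe stabilizability, in which three of the four blocks are tested at a single gain. Second, we define the number $\kappa$ of input directions acting on the remaining block, and give a polynomial-time test for $\kappa\le1$. This covers an origin in the interior, bounded safe sets, box constraints, and all single-input systems. Third, we prove that the problem is NP-complete for each fixed bound on $\kappa$ beyond one, and $\exists\mathbb R$-complete without a bound. Fourth, we show that the optimality and margin problems become NP-hard even when $\kappa=0$.

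*Notation.* We write $[p]=\{1,\dots,p\}$, $\mathbf 1$ for the all-ones vector, $e_1$ for the first coordinate vector, $\rho$ for the spectral radius, and $\operatorname{ri}$ for the relative interior. Inequalities between matrices are entrywise. A Metzler matrix has nonnegative off-diagonal entries. A proper cone is closed, convex, pointed, and has nonempty interior. A matrix of size zero counts as Hurwitz.

## II. Background

### A. Linear systems with affine constraints

Consider $\dot x=Ax+Bu$, with $x\in\mathbb R^n$ and $u\in\mathbb R^m$, and the constraints $c_i^\top x+d_i\ge0$, $i\in[p]$. Constraint $i$ has relative degree $r_i$, meaning that $c_i^\top A^jB=0$ for $j<r_i-1$ and $\ell_i^\top:=c_i^\top A^{r_i-1}B\ne0$. Given slopes $\alpha_{i,j}>0$, let

$$h_{i,j}(x)=c_i^\top\prod_{l=1}^j(A+\alpha_{i,l}I)\,x+d_i\prod_{l=1}^j\alpha_{i,l},\qquad 0\le j<r_i .$$

Stack these functions as $Hx+g$. The *safe set* is $\bar{\mathcal C}=\{x:Hx+g\ge0\}$. The HOCBF constraints are

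$$\tilde Cx+L^\top u+\delta\ge0,\tag{1}$$

where $L=[\ell_1,\dots,\ell_p]$, the $i$-th row of $\tilde C$ is $c_i^\top\prod_{l=1}^{r_i}(A+\alpha_{i,l}I)$, and $\delta_i=d_i\prod_{l=1}^{r_i}\alpha_{i,l}$. We make no assumption on the rank of $L$. The columns of $L_\perp$ form a basis of $\ker L^\top$.

**Standing assumption.** All $d_i\ge0$, and $\bar{\mathcal C}$ has nonempty interior.

Constraint $i$ is *active at the origin* if $d_i=0$.

### B. Safe, optimal, and robust gains

Write $A_K=A-BK$ and define

$$\mathcal F=\{K: u=-Kx\text{ satisfies (1) for all }x\in\bar{\mathcal C}\},\qquad \mathcal N=\{K\in\mathcal F:A_K\text{ is Hurwitz}\}.$$

Imposing (1) on all of $\mathbb R^n$ gives the class studied in [4], namely $\mathcal M=\{K:L^\top K=\tilde C,\ A_K\text{ is Hurwitz}\}\subseteq\mathcal N$. We consider the following counterparts of the three problems in [4].

**Problem 1.** Decide whether $\mathcal N\neq\emptyset$.

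**Problem 2.** Given $Q,R\succ0$, a state $x_0$, and a number $\bar J$, decide whether some $K\in\mathcal N$ achieves $J(x_0,K):=\int_0^\infty(x^\top Qx+u^\top Ru)\,dt<\bar J$.

**Problem 3.** Given $\gamma>1$, decide whether some $K\in\mathcal N$ achieves $\|S_K\|_\infty<\gamma$, where $S_K(s)=I-K(sI-A_K)^{-1}B$.

### C. Results used

In complexity statements, all data are rational and written in binary. The class $\exists\mathbb R\supseteq\mathrm{NP}$ consists of the problems reducible in polynomial time to solvability of polynomial equations and inequalities over $\mathbb R$. We use the following facts.

- **(F1)** If $e^{tM}$ preserves a proper cone for all $t\ge0$, then the largest real part of an eigenvalue of $M$ is itself an eigenvalue, with a left eigenvector in the dual cone [17].
- **(F2)** LPs are solvable in polynomial time. A polyhedron given by rational inequalities is generated by points and recession directions that each have polynomial bit size [18].
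- **(F3)** Solvability of polynomial equations and inequalities in a fixed number of real variables is decidable in time polynomial in their number, degree, and bit size [19].
- **(F4)** Given a sign $\pm1$ for every triple in $[N]$, it is $\exists\mathbb R$-complete to decide whether there are $N$ points in the plane whose triples have these orientations [20], [21].
- **(F5)** SUBSET SUM is NP-complete [22]. It asks, for positive integers $a_1,\dots,a_N$ and $a_0\le\sum_{j\ge1} a_j$, whether $\sum_{j\ge1} a_jv_j=a_0$ for some $v\in\{0,1\}^N$.

## III. Linear Controllers for HOCBF Constraints on the Safe Set

This section concerns safety alone. We describe $\mathcal F$, and then the structure that its elements share.

### A. The polyhedron of safe gains

The first result is the usual Farkas argument (cf. [6], [11]).

**Lemma 1** *(Safe gains).*

1. $K\in\mathcal F$ if and only if there is a matrix $\Lambda$ with
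$$\tilde C-L^\top K=\Lambda H,\qquad \Lambda g\le\delta,\qquad\Lambda\ge0.\tag{2}$$
2. Every $K\in\mathcal F$ renders $\bar{\mathcal C}$ forward invariant.
3. $HBL_\perp=0$. If $K,K'\in\mathcal F$, then $(K-K')\ker H\subseteq\operatorname{im}L_\perp$, and $K+L_\perp\tilde K\in\mathcal F$ for every $\tilde K$.

*Proof.* Item 1 is the affine Farkas lemma, applied to each row of (1).

For item 2, the entries of $h=Hx+g$ obey $\dot h_{i,j}=h_{i,j+1}-\alpha_{i,j+1}h_{i,j}$, where $h_{i,r_i}$ denotes the $i$-th entry of $\Lambda h+\delta-\Lambda g$. This is a Metzler system with a nonnegative input, so it preserves $h\ge0$.

Each row of $HB$ is zero or some $\ell_i^\top$, so $HBL_\perp=0$. The rest of item 3 follows from (2). ∎

### B. A common triangular form

Let $\mathcal R=\{x:Hx\ge0\}$ be the recession cone of $\bar{\mathcal C}$. Let $H_0$ consist of the rows of $H$ whose entry in $g$ is zero, with $\ker H_0=\mathbb R^n$ if there are none. Define the nested subspaces

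$$\mathcal V_1=\ker H,\qquad\mathcal V_2=\ker H_0,\qquad\mathcal V_3=\mathcal V_2+\operatorname{span}\mathcal R,\qquad\mathcal V_4=\mathbb R^n .$$

Choose an invertible $T=[T_1,T_2,T_3,T_4]$ whose first $k$ blocks span $\mathcal V_k$. Let $\Gamma_1(K),\dots,\Gamma_4(K)$ be the diagonal blocks of $T^{-1}A_KT$. They are affine in $K$. By Lemma 1, we can write $BL_\perp=T_1B_1$.

**Lemma 2** *(Triangular form).* For every $K\in\mathcal F$, the matrix $T^{-1}A_KT$ is block upper triangular. Moreover, for all $t\geq 0$:

1. $e^{t\Gamma_2(K)}$ and $e^{t\Gamma_4(K)}$ are nonexpansive in polyhedral norms that do not depend on $K$;
2. $e^{t\Gamma_3(K)}$ preserves a proper cone $\mathcal K$ that does not depend on $K$.

*Proof.* The linear map $e^{tA_K}$ preserves $\bar{\mathcal C}$. It therefore preserves $\mathcal R$ and
$$\mathcal S=\bar{\mathcal C}\cap(-\bar{\mathcal C})=\{x:-g\le Hx\le g\}.$$
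Since $\mathcal V_1=\mathcal R\cap(-\mathcal R)$ and $\mathcal V_2=\operatorname{span}\mathcal S$, every $\mathcal V_k$ is invariant. Thus $\Gamma_k(K)$ represents the map induced on $\mathcal V_k/\mathcal V_{k-1}$, where $\mathcal V_0=\{0\}$.

The image of $\mathcal S$ in $\mathcal V_2/\mathcal V_1$ is an invariant symmetric polytope that spans this space. It is the unit ball of the first norm.

Since $\bar{\mathcal C}$ is the sum of a polytope and $\mathcal R$, its image $\mathcal Q$ in $\mathbb R^n/\mathcal V_3$ is an invariant polytope with nonempty interior. The difference set $\mathcal Q-\mathcal Q$ is the unit ball of the second norm.

Finally, let $\mathcal K$ be the image of $\mathcal R$ in $\mathcal V_3/\mathcal V_2$. It is polyhedral and invariant, and it spans that space. If $x,x'\in\mathcal R$ and $x+x'\in\mathcal V_2$, then the nonnegative vectors $H_0x$ and $H_0x'$ sum to zero, so $x\in\mathcal V_2$. Hence $\mathcal K$ is pointed. ∎

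The block $\Gamma_1$ plays the role of the CBF internal dynamics of [3], [4]. The difficulty of Problem 1 will turn out to lie in $\Gamma_3$, so we count the input directions that act on it.

**Definition 1** *(Boundary index).* $\ \kappa=\dim(\operatorname{im}B\cap\mathcal V_3)-\dim(\operatorname{im}B\cap\mathcal V_2)$.

For $K,K^\circ\in\mathcal F$, the matrix $A_K-A_{K^\circ}$ maps $\mathcal V_3$ into $\operatorname{im}B\cap\mathcal V_3$, whose image in $\mathcal V_3/\mathcal V_2$ has dimension $\kappa$. If the columns of $E$ form a basis of that image, then

$$\Gamma_3(K)=\Gamma_3(K^\circ)+EZ(K)\qquad\text{for all }K\in\mathcal F,\tag{3}$$

where $Z(K)$ is affine in $K$ and has $\kappa$ rows.

**Remark 1** *(Size of the index).* Replacing $\mathcal V_3$ by $\mathbb R^n$ in Definition 1 gives
$$\kappa\le\operatorname{rank}(H_0B)=\dim\operatorname{span}\{\ell_i:d_i=0\}.$$
So $\kappa$ is at most $m$, and at most the number of constraints active at the origin. Also, $\kappa=0$ whenever $\mathcal R=\ker H$. This holds if $\bar{\mathcal C}$ is bounded, and for box constraints, where each $c_i$ appears together with $-c_i$. •

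## IV. HOCBF-Based Stabilizing Controllers

We first study the blocks $\Gamma_2,\Gamma_3,\Gamma_4$ separately, and then combine them with the internal dynamics.

### A. Stability of the diagonal blocks

Item 1 below is an instance of the nonsingularity principle of Blanchini and Giordano [23]. Item 2 uses an invariant-face argument, in the spirit of [24], to transfer stability from one safe gain to others.

**Lemma 3** *(Stability spreads to the relative interior).* Let $k\in\{2,4\}$ and $K,K'\in\mathcal F$.

1. $\Gamma_k(K)$ is Hurwitz if and only if it is nonsingular.
2. If $\Gamma_k(K)$ is Hurwitz, so is $\Gamma_k(\lambda K+(1-\lambda)K')$ for all $\lambda\in(0,1]$. In particular, $\Gamma_k$ is then Hurwitz on all of $\operatorname{ri}\mathcal F$.

*Proof.* Write the norm from Lemma 2 as $\|x\|=\max_{f\in\mathcal E}f^\top x$, with $\mathcal E$ finite. Let $M=\Gamma_k(K)$ and $M'=\Gamma_k(K')$.

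Nonexpansiveness excludes eigenvalues of $M$ with positive real part. A nonzero imaginary eigenvalue would give a nonzero sinusoidal solution $x(t)$. Its norm is periodic and nonincreasing, hence constant, say equal to one. Then some $f\in\mathcal E$ satisfies $f^\top x(t)=1$ infinitely often in one period. This is impossible for a sinusoid of mean zero, which proves item 1.

Suppose that $\lambda M+(1-\lambda)M'$ is not Hurwitz. By convexity of $\mathcal F$ and item 1, it annihilates some $\bar x$ with $\|\bar x\|=1$. Define
$$\mathcal E_0=\{f\in\mathcal E:f^\top\bar x=1\},\qquad\mathcal A=\{x:f^\top x=1\text{ for all }f\in\mathcal E_0\}.$$
Points $x\in\mathcal A$ near $\bar x$ have norm one. At these points, nonexpansiveness gives $f^\top Mx\le0$ and $f^\top M'x\le0$ for all $f\in\mathcal E_0$. At $\bar x$, the combination of these two numbers with weights $\lambda>0$ and $1-\lambda$ vanishes, so $f^\top M\bar x=0$.

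The affine function $x\mapsto f^\top Mx$ on $\mathcal A$ thus has a local maximum of zero, and so it vanishes identically. Hence $\mathcal A$ is invariant under $\dot x=Mx$. Since $\mathcal A$ is closed and does not contain the origin, $M$ is not Hurwitz.

The last claim follows because every point of $\operatorname{ri}\mathcal F$ has the form $\lambda K+(1-\lambda)K'$ with $K'\in\mathcal F$ and $\lambda\in(0,1]$. ∎

For $\Gamma_3$ we use two standard criteria from the theory of positive systems.

**Lemma 4** *(The cone block).* For $K\in\mathcal F$ and $M=\Gamma_3(K)$, the following are equivalent:

- (a) $M$ is Hurwitz;
- (b) all coefficients of $\det(sI-M)$ are positive;
- (c) $-M\zeta\in\operatorname{int}\mathcal K$ for some $\zeta\in\mathcal K$.

*Proof.* Statement (a) implies (b) for any real matrix. It implies (c) with $\zeta=\int_0^\infty e^{tM}\zeta_0\,dt$, for any $\zeta_0\in\operatorname{int}\mathcal K$.

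Conversely, let $\lambda$ and $f$ be the eigenvalue and left eigenvector in (F1). Under (b), there is no nonnegative real eigenvalue, so $\lambda<0$. Under (c), we have $\lambda f^\top\zeta=f^\top M\zeta<0$ and $f^\top\zeta\ge0$, so again $\lambda<0$. ∎

### B. Stabilizability on the safe set

**Theorem 5** *(Conditions for safe stabilizability).* Suppose that (2) is feasible, and let $K^\circ$ be any point of $\operatorname{ri}\mathcal F$. Then $\mathcal N\ne\emptyset$ if and only if:

1. $(\Gamma_1(K^\circ),B_1)$ is stabilizable;
2. $\Gamma_2(K^\circ)$ and $\Gamma_4(K^\circ)$ are nonsingular;
3. $\Gamma_3(K)$ is Hurwitz for some $K\in\mathcal F$.

*Proof.* For $K\in\mathcal F$, Lemma 1 gives $(K-K^\circ)T_1=L_\perp\Delta$ for some $\Delta$. Hence $\Gamma_1(K)=\Gamma_1(K^\circ)-B_1\Delta$, and stabilizability of $(\Gamma_1(K),B_1)$ does not depend on $K\in\mathcal F$.

If $K\in\mathcal N$, all four of its blocks are Hurwitz. This gives conditions 1 and 3, and Lemma 3 gives condition 2.

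Conversely, take $K$ from condition 3 and set $K'=(1-\lambda)K+\lambda K^\circ$. For small $\lambda>0$, the block $\Gamma_3(K')$ is Hurwitz by continuity. The blocks $\Gamma_2(K')$ and $\Gamma_4(K')$ are Hurwitz by Lemma 3.

The gain $K'+L_\perp\tilde K$ belongs to $\mathcal F$ for every $\tilde K$. Since $BL_\perp=T_1B_1$, it has the same last three diagonal blocks as $K'$, and its first block is $\Gamma_1(K')-B_1\tilde KT_1$. The matrix $\tilde KT_1$ is arbitrary, so condition 1 lets us make this block Hurwitz. ∎

As a first consequence, the global requirement of [4] costs nothing in stabilizability whenever some linear gain meets it. This is always the case for linearly independent $\ell_i$.

**Corollary 6** *(Comparison with global constraints).* If $L^\top K_0=\tilde C$ for some $K_0$, then $\mathcal N\neq\emptyset$ if and only if $\mathcal M\neq\emptyset$.

*Proof.* We have $K_0\in\mathcal F$ and $HA_{K_0}=\Psi H$, where $\Psi$ is upper bidiagonal with diagonal entries $-\alpha_{i,j}$. Thus $He^{tA_{K_0}}\to0$, so the last three blocks of $K_0$ are Hurwitz. If $\mathcal N\ne\emptyset$, the last step of the previous proof yields a stabilizing gain $K_0+L_\perp\tilde K$, which lies in $\mathcal M$. The converse holds because $\mathcal M\subseteq\mathcal N$. ∎

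Only condition 3 of Theorem 5 involves a search over gains. For $\kappa\le1$, this search is an LP.

**Theorem 7** *(Index at most one).* Suppose that $\kappa\le1$.

1. Condition 3 of Theorem 5 is equivalent to feasibility of (2) together with at most $n$ strict linear inequalities in $K$.
2. Problem 1 is decidable in polynomial time.
3. If the $\ell_i$ span $\mathbb R^m$, then $\mathcal N$ is convex. If also $\kappa=0$, then either $\mathcal N=\emptyset$ or $\operatorname{ri}\mathcal F\subseteq\mathcal N$.

*Proof.* Let $M=\Gamma_3(K^\circ)$. If $\kappa=0$, then $\Gamma_3$ is constant on $\mathcal F$ by (3). If $\kappa=1$, then for $K\in\mathcal F$,
$$\det(sI-\Gamma_3(K))=\det(sI-M)-Z(K)\operatorname{adj}(sI-M)E .$$
In both cases the coefficients are affine in $K$, and Lemma 4(b) proves item 1.

For item 2, first test (2), and answer no if it is infeasible. Otherwise, for each inequality in (2), use an LP to find a feasible point, with that inequality strict if possible. The average of these points lies in the relative interior of the polyhedron (2). Linear maps send relative interiors onto relative interiors, so its $K$-component lies in $\operatorname{ri}\mathcal F$.

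Similarly, LPs identify the rows of $H$ that vanish on $\mathcal R$, and their common kernel is $\operatorname{span}\mathcal R$. Gaussian elimination then gives $T$, $B_1$, and $E$. Conditions 1 and 2 require a controllability decomposition, the Routh–Hurwitz test, and two determinants. These steps take polynomial time for every $\kappa$. For $\kappa\le1$, condition 3 is one more LP.

For item 3, $L_\perp$ is empty, so $\Gamma_1$ is constant on $\mathcal F$. Each other block is Hurwitz on a convex subset of $\mathcal F$, by Lemma 3 and item 1. If $\kappa=0$, then $\Gamma_3$ is also constant, and Lemma 3 gives the last claim. ∎

For example, suppose that the origin is interior or the safe set is bounded, and that the $\ell_i$ span $\mathbb R^m$. Then one may pick *any* gain in $\operatorname{ri}\mathcal F$: if it does not stabilize, no safe linear gain does.

## V. Complexity of Existence, Optimality, and Margins

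We now show that, unless P = NP, the bound on $\kappa$ in Theorem 7 cannot be raised.

### A. Encoding a polytope in the safe gains

Let $\bar W\in\mathbb Q^{m\times m}$ be nonnegative. Let $\mathcal P\subset\mathbb R^m_{\ge0}$ be a rational affine image of a nonempty polytope given by rational inequalities. We construct a system whose safe gains correspond to

$$\mathcal W=\{W:\ 0\le W\le\bar W,\ \ W^\top\mathbf 1\ge\xi\text{ for some }\xi\in\mathcal P\}.$$

By shifting and scaling variables and adding slacks, we can write in polynomial time $\mathcal P=\{F_0\pi:\pi\ge0,\ G\pi=b\}$, where the first equation in $G\pi=b$ is $\mathbf 1^\top\pi=1$. Set $\beta=1+\max_{i,j}|(F_0)_{ij}|$ and $F=F_0+\beta\mathbf 1\mathbf 1^\top$. All entries of $F$ are at least one, and
$$\mathcal P=\{F\pi-\beta\mathbf 1:\pi\ge0,\ G\pi=b\}.$$

Consider the system with state $x=(z,y,q)$ and dynamics

$$\dot z=-z+u,\qquad\dot y=-y,\qquad\dot q=-q+\varphi,\qquad\varphi=\begin{bmatrix}u\\ \bar Wz-u\\ \mathbf 1^\top u+\beta\mathbf 1^\top z-b^\top y\end{bmatrix}.\tag{4}$$

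For a parameter $\theta\ge0$, impose the constraints

$$z+\theta\mathbf 1\ge0,\qquad F^\top z-G^\top y+\mathbf 1\ge0,\qquad q+2\cdot\mathbf 1\ge0.\tag{5}$$

The matrix $A$ is Hurwitz, and every constraint has relative degree one. Hence (5) defines $\bar{\mathcal C}$, and $(\mathbf 1,0,0)$ is an interior point. With all slopes equal to one, (1) reads

$$u+\theta\mathbf 1\ge0,\qquad F^\top u+\mathbf 1\ge0,\qquad\varphi+2\cdot\mathbf 1\ge0.\tag{6}$$

Exactly $m$ constraints are active at the origin if $\theta=0$, and none if $\theta>0$. Let $\theta_0=1/(m\max_{i,j}F_{ij})$.

**Lemma 8** *(Realization).* Suppose that $\theta=0$, or that $\theta=\theta_0$ and $\bar W\mathbf 1\le\mathbf 1$.

1. A linear feedback satisfies (6) on $\bar{\mathcal C}$ if and only if it is $u=Wz$ with $W\in\mathcal W$.
2. Such a feedback is stabilizing if and only if $\rho(W)<1$.
3. If $\theta=0$, these are exactly the linear feedbacks that render $\bar{\mathcal C}$ forward invariant.

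*Proof.* Let $W\in\mathcal W$, with $W^\top\mathbf 1\ge\xi=F\pi-\beta\mathbf 1$. On $\bar{\mathcal C}$, both $u=Wz$ and $(\bar W-W)z$ are at least $-\theta\mathbf 1$. This gives every inequality in (6) except the one for the last entry of $\varphi$. That entry equals
$$(W^\top\mathbf 1-\xi)^\top z+\pi^\top(F^\top z-G^\top y)\ \ge\ -\theta\,\mathbf 1^\top W\mathbf 1-1\ \ge\ -2 .$$

Conversely, suppose that a linear feedback satisfies $\varphi+2\cdot\mathbf 1\ge0$ on $\bar{\mathcal C}$. By homogeneity, $\varphi\ge0$ on
$$\mathcal R=\{z\ge0,\ F^\top z\ge G^\top y,\ q\ge0\}.$$
In particular, $0\le u\le\bar Wz$ on $\mathcal R$, so $u$ vanishes on $\mathcal R\cap\{z=0\}$. This cone spans $\{z=0\}$, because $G^\top(-e_1)=-\mathbf 1$. Hence $u=Wz$ for some $W$, and taking $y=0$ shows that $0\le W\le\bar W$.

Farkas' lemma, applied to the last entry of $\varphi$, gives $\pi\ge0$ with $G\pi=b$ and $W^\top\mathbf 1+\beta\mathbf 1\ge F\pi$. Thus $W\in\mathcal W$, which proves item 1.

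The closed loop is block triangular with diagonal blocks $W-I$, $-I$, $-I$. Since $W\ge0$, item 2 follows from the Perron–Frobenius theorem.

For item 3, one direction is Lemma 1. For the other, let a linear feedback render $\bar{\mathcal C}$ invariant. All small states with $z=0$ are safe, and $\dot z=u\ge0$ must hold at them. By linearity, $u$ depends only on $z$, so $\varphi$ does not depend on $q$. Any safe state remains safe when $q$ is replaced by $-2\cdot\mathbf 1$, and there invariance requires $\dot q=\varphi+2\cdot\mathbf 1\ge0$. This is the only inequality used in the converse above. ∎

We also need a hard family of polygons. Matsui [25] proved that minimizing a product of two linear functions over a polyhedron is NP-hard. The next lemma follows his idea, and provides the normalization and gap that we need.

**Lemma 9** *(A hard polygon).* From a SUBSET SUM instance, one can compute in polynomial time a rational $\varepsilon>0$ and a nonempty polygon $\mathcal P_*\subset[3/4,5/4]^2$, given as a linear image of a rational polytope, with the following property. The minimum of $\xi_1\xi_2$ over $\mathcal P_*$ is at most $1-\varepsilon$ if the instance is solvable, and at least $1$ otherwise.

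*Proof.* Let $\mathcal T$ be the nonempty polytope of vectors $v=((v_j)_{j\in[N]},(v_{ij})_{i<j})$ such that
$$0\le v_j\le1,\qquad\textstyle\sum_ja_jv_j=a_0,\qquad\max\{0,v_i+v_j-1\}\le v_{ij}\le1 .$$
Define the linear functions
$$X=\sum_j3^jv_j,\qquad Y=\sum_j9^jv_j+2\sum_{i<j}3^{i+j}v_{ij}.$$
On $\mathcal T$,
$$v_iv_j-v_{ij}\le\min\{v_iv_j,\ (1-v_i)(1-v_j)\}\le v_j(1-v_j).$$
The second inequality follows by averaging the two terms with weights $1-v_j$ and $v_j$. Since $2\sum_{i<j}3^i=3^j-3$, we obtain
$$Y-X^2\ \ge\ \sum_j\big(9^j-3^j(3^j-3)\big)v_j(1-v_j)\ \ge\ 9\sum_jv_j(1-v_j).$$

Let $\eta=1/\max_{j\in[N]}a_j$. If the instance is solvable, a binary solution with $v_{ij}=v_iv_j$ has $Y=X^2$. If it is not, rounding each $v_j$ to a nearest integer changes $\sum_ja_jv_j$ by at least one. Hence
$$1\le\sum_ja_j\min\{v_j,1-v_j\}\le\frac2\eta\sum_jv_j(1-v_j),$$
and $Y-X^2\ge\eta$ throughout $\mathcal T$.

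Set $D=3^{N+3}$, and let $\mathcal P_*$ be the image of $\mathcal T$ under
$$\xi_1=\frac D{D+X},\qquad\xi_2=\frac{D^2+2DX+Y-\eta}{D(D+X)}.$$
Then
$$\xi_1\xi_2=1+\frac{Y-X^2-\eta}{(D+X)^2}.$$
The bounds $0\le X\le D/18$ and $0\le Y\le(D/18)^2$ give $\mathcal P_*\subset[3/4,5/4]^2$, and the claimed gap with $\varepsilon=\eta/(4D^2)$.

Finally, $\xi$ is linear in the variables $(1,v)/(D+X)$. These range over a polytope, described by homogenizing the constraints of $\mathcal T$ and adding one normalizing equation (the Charnes–Cooper transformation). ∎

### B. Existence

Below, $\Pi=\begin{bmatrix}0&1\\1&0\end{bmatrix}$. When $\bar W$ is a multiple of $\Pi$, every $W\in\mathcal W$ has the form $\begin{bmatrix}0&w_2\\w_1&0\end{bmatrix}$, with $W^\top\mathbf 1=(w_1,w_2)$.

**Theorem 10** *(Trichotomy).* Problem 1 is:

1. decidable in polynomial time on instances with $\kappa\le1$;
2. NP-complete on instances with $\kappa\le k$, for each fixed $k\ge2$, and NP-hard already with two inputs and two constraints active at the origin;
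3. $\exists\mathbb R$-complete in general.

Both hardness statements hold with $A$ Hurwitz, all relative degrees and slopes equal to one, and $\mathcal F\ne\emptyset$.

*Proof.* Item 1 is Theorem 7.

*Membership in NP.* Feasibility of (2) and conditions 1 and 2 of Theorem 5 are decidable in polynomial time. It remains to certify condition 3.

Let $K\in\mathcal F$ make $\Gamma_3(K)$ Hurwitz, and take $\zeta$ from Lemma 4(c). By (3), every $K'\in\mathcal F$ with $Z(K')\zeta=Z(K)\zeta$ satisfies $\Gamma_3(K')\zeta=\Gamma_3(K)\zeta$. By Lemma 4, $\Gamma_3(K')$ is then Hurwitz too.

The map $K'\mapsto Z(K')\zeta$ is affine with values in $\mathbb R^\kappa$. By Carathéodory's theorem, some such $K'$ is a combination of at most $\kappa+1$ of the generators of the polyhedron (2) given by (F2). The weights are nonnegative, and those on points sum to one.

These generators form the certificate. The verifier checks that they are points or recession directions of (2). It then decides whether some admissible weights make all coefficients of $\det(sI-\Gamma_3(K'))$ positive. These coefficients are polynomials of degree at most $n$ in at most $k+1$ variables, and can be computed by interpolation. The test is sound by Lemma 4(b), and takes polynomial time by (F3).

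*NP-hardness.* Apply Lemma 8 with $m=2$, $\theta=0$, $\mathcal P=\mathcal P_*$, and $\bar W=\frac54\Pi$. Then $\kappa\le2$ and $\bar W\in\mathcal W$. Since $\rho(W)=\sqrt{w_1w_2}$, we have $\mathcal N\ne\emptyset$ if and only if $\min_{\mathcal P_*}\xi_1\xi_2<1$. Lemma 9 and (F5) complete the reduction.

*Membership in $\exists\mathbb R$.* We have $\mathcal N\neq\emptyset$ if and only if (2) and the Lyapunov equation $A_K^\top U^\top U+U^\top UA_K=-I$ have a common real solution $(K,\Lambda,U)$.

*$\exists\mathbb R$-hardness.* We reduce from (F4). By translation and scaling, the vector $v$ of point coordinates can be restricted to $[0,1]^{2N}$. Each orientation condition has the form $f(v)<0$, where $f$ is a sum of three terms $v_iv_l$ and three terms $-v_iv_l$. Using the identity
$$1-v_iv_l=(1-v_i)\,v_l+(1-v_l)\cdot1,$$
we can write
$$\frac{f(v)+3}3=\sum_{j=1}^9\xi_j(v)\,\xi_j'(v),$$
where $\xi_j,\xi_j'$ are affine and map the cube into $[0,1]$.

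For each condition, form a $19\times19$ matrix indexed by $0,1,\dots,9,1',\dots,9'$. For $j\in[9]$, it has the entry $1$ at $(j,0)$, the entry $\xi_j(v)$ at $(j',j)$, and the entry $\xi_j'(v)$ at $(0,j')$. All other entries are zero. Its nonzero eigenvalues are the nonzero solutions of $\lambda^3=\sum_j\xi_j\xi_j'$. So its spectral radius is less than one exactly when $f(v)<0$.

Let $W(v)$ be block diagonal with these blocks. Let $\bar W$ have ones in all the listed positions and zeros elsewhere, and let
$$\mathcal P=\{W(v)^\top\mathbf 1:v\in[0,1]^{2N}\}.$$
Each column of $W(v)$ either equals the corresponding column of $\bar W$ or has a single listed position. Therefore $W\in\mathcal W$ if and only if $W(v)\le W\le\bar W$ for some $v$ in the cube. In particular, $\bar W\in\mathcal W$.

The spectral radius is monotone on nonnegative matrices. By Lemma 8 with $\theta=0$, we conclude that $\mathcal N\ne\emptyset$ if and only if the orientations are realizable. ∎

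**Remark 2** *(Nonlinear controllers).* The hardness of these instances is due to the requirement of linearity. All of them are safely stabilized by the Lipschitz feedback
$$u_i=\max\big\{0,\ \min\{(\bar Wz)_i,\ b^\top y\}\big\}.$$
Indeed, on $\bar{\mathcal C}$ we have $0\le u\le\bar Wz$, and either $u=\bar Wz$ or $\mathbf 1^\top u\ge b^\top y$. Since $\bar W\in\mathcal W$, (6) holds in both cases. From any initial state, $|u_i(t)|\le|b^\top y(0)|e^{-t}$. As $A$ is Hurwitz, the origin is globally exponentially stable. •

The trichotomy also applies to the classical constrained regulation problem.

**Corollary 11** *(Invariance of a given polyhedron).* Let $\{x:Hx+g\ge0\}$ be any rational polyhedron with $g\ge0$ and nonempty interior, and define $\kappa$ as in Section III-B. Items 1–3 of Theorem 10 hold for deciding whether some $K$ makes $A_K$ Hurwitz and this polyhedron forward invariant.

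*Proof.* The polyhedron is invariant if and only if $HA_K=\Lambda H$ and $\Lambda g\le0$ for some Metzler matrix $\Lambda$ [6]. Use this linear system in place of (2), and set $L^\top=HB$. All three items of Lemma 1 then hold, and the upper bounds used no other property of $\mathcal F$. The lower bounds follow from item 3 of Lemma 8. ∎

### C. Optimal and margin-certified controllers

Over $\mathcal M$, the optimality and margin problems reduce to a Riccati equation and an LMI [4]. Over $\mathcal N$, they are hard even when stabilization is automatic.

**Theorem 12** *(Optimality and margins).* Problem 2, and Problem 3 with $\gamma=2$, are NP-hard. This holds on instances with two inputs, all $d_i>0$, and $\mathcal N=\mathcal F$ a nonempty polygon.

*Proof.* Use Lemma 8 with $m=2$, $\theta=\theta_0$, and $\bar W=\frac34\Pi$. Every $W\in\mathcal W$ has spectral norm at most $3/4$, so $\mathcal N=\mathcal F$. Both choices of $\mathcal P$ below lie in $[0,3/4]^2$, so $\mathcal W\neq\emptyset$.

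*Margins.* Take $\mathcal P=\mathcal P_*-\frac12\mathbf 1$. From (4),
$$S_K(s)=I+W\big((s+1)I-W\big)^{-1}=\sum_{j\ge0}\frac{W^j}{(s+1)^j},\qquad\operatorname{Re}s\ge0.$$
On the imaginary axis, the entries are bounded in modulus by those of $S_K(0)=(I-W)^{-1}$. Hence $\|S_K\|_\infty=1/\sigma_2$, where $\sigma_1\ge\sigma_2$ are the singular values of $I-W$.

We have $\sigma_1\sigma_2=1-w_1w_2$ and $\sigma_1^2+\sigma_2^2=2+w_1^2+w_2^2$. These give $\sigma_1-\sigma_2=w_1+w_2$, and therefore
$$(\sigma_2+w_1)(\sigma_2+w_2)=1 .$$
So $\|S_K\|_\infty<2$ if and only if $(w_1+\frac12)(w_2+\frac12)<1$. Some $W\in\mathcal W$ achieves this if and only if $\min_{\mathcal P_*}\xi_1\xi_2<1$.

*Optimality.* Take $\mathcal P=\frac12\mathcal P_*$, $x_0=e_1$, and $\bar J=7/12$. Let
$$Q=e_1e_1^\top+\tau I,\qquad R=\tau I,\qquad\tau=\frac{\varepsilon}{200(1+\beta)^2}.$$
Then $y\equiv0$ and $z_1(t)=e^{-t}\cosh(t\sqrt{w_1w_2})$, so
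$$J=\frac14+\frac1{4(1-w_1w_2)}+\tau\int_0^\infty(\|x\|_2^2+\|u\|_2^2)\,dt .$$

We bound the last integral. We have $\|z(t)\|_2\le e^{-t/4}$, $\|u\|_2\le\|z\|_2$, and $\|\varphi\|_2\le2(1+\beta)\|z\|_2$. Also $q(0)=0$, and the map $\varphi\mapsto q$ has $L_2$ gain one. The integral is thus at most $12(1+\beta)^2$, and the last term of $J$ is less than $\varepsilon/16$.

If the SUBSET SUM instance is unsolvable, then $w_1w_2\ge1/4$ on $\mathcal W$, so $J\ge7/12$. If it is solvable, some $W\in\mathcal W$ has $w_1w_2\le(1-\varepsilon)/4$. The first two terms of $J$ then sum to at most $7/12-\varepsilon/16$, so $J<7/12$. ∎

## VI. Numerical Example

Consider $\dot x_1=x_2$, $\dot x_2=u$, with all slopes equal to one and $u=-k_1x_1-k_2x_2$. The closed loop is stable exactly when $k_1,k_2>0$. Evaluating (1) at the vertices and along the extreme rays of $\bar{\mathcal C}$ gives the following sets of gains $(k_1,k_2)$.

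| Constraints | $\kappa$ | $\mathcal F$ | $\mathcal N$ |
|---|---|---|---|
| $-1\le x_1\le1,\ -1\le x_2\le1$ | 0 | $[0,1]\times[1,2]$ | $\mathcal F\cap\{k_1>0\}$ |
| $0\le x_1\le2,\ -1\le x_2\le1$ | 0 | triangle with vertices $(0,1),(0,2),(\frac12,\frac32)$ | $\mathcal F\cap\{k_1>0\}$ |
| $x_1\ge0,\ x_2\ge-1$ | 1 | $\{1+k_1\le k_2\le1\}$ | $\emptyset$ |

In all three cases $\mathcal M=\emptyset$. Imposed globally, the position constraints force $K=[1,2]$, while the velocity constraints force $K=[0,1]$.

In the first two cases, every gain in the interior of $\mathcal F$ stabilizes, in agreement with Theorem 7. A contractivity test would miss these gains. In the first case, for instance, $\dot x_1=0$ at the vertex $(1,0)$ for every input, so the gauge of $\bar{\mathcal C}$ cannot decrease at a positive rate there.

In the third case, safe gains exist but all have $k_1\le0$. The LP of Theorem 7 is infeasible, which certifies that none of them stabilizes.

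## VII. Conclusions

We have characterized when a linear gain stabilizes a linear system while satisfying affine HOCBF constraints on a full-dimensional safe set containing the origin. The problem can be hard only if the safe set is unbounded and at least two constraints with independent input normals are active at the origin. Two such constraints already make it NP-hard, and it is $\exists\mathbb R$-complete in general. Optimality and margins are NP-hard even with no active constraint.

Our two-input reductions use numbers with many digits, and our hard plants are stabilizable but not controllable. We leave open whether fixed $\kappa$ admits a pseudo-polynomial algorithm, and whether the lower bounds persist for controllable plants.

## References

[1] A. D. Ames, S. Coogan, M. Egerstedt, G. Notomista, K. Sreenath, and P. Tabuada, "Control barrier functions: Theory and applications," *European Control Conf.*, 2019.

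[2] W. Xiao and C. Belta, "High-order control barrier functions," *IEEE Trans. Autom. Control*, vol. 67, 2022.

[3] J. J. Choi, C. J. Tomlin, S. Sastry, and K. Sreenath, "When are safety filters safe? On minimum phase conditions of control barrier functions," preprint, 2025.

[4] P. Mestres, S. S. Mousavi, P. Ong, and A. D. Ames, "Safe stabilizing linear feedback: Necessary and sufficient conditions, optimality, and margins," arXiv:2607.21794, 2026.

[5] M. Vassilaki and G. Bitsoris, "Constrained regulation of linear continuous-time dynamical systems," *Systems Control Lett.*, vol. 13, 1989.

[6] E. B. Castelan and J.-C. Hennet, "On invariant polyhedra of continuous-time linear systems," *IEEE Trans. Autom. Control*, vol. 38, 1993.

[7] F. Blanchini, "Set invariance in control," *Automatica*, vol. 35, 1999.

[8] C. E. T. Dórea and J.-C. Hennet, "(A,B)-invariance conditions of polyhedral domains for continuous-time systems," *European J. Control*, vol. 5, 1999, with a discussion by F. Blanchini and S. Miani.

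[9] G. Bitsoris, S. Olaru, and M. Vassilaki, "On the linear constrained regulation problem for continuous-time systems," *IFAC World Congress*, 2014.

[10] M. Ait Rami and F. Tadeo, "Controller synthesis for positive linear systems with bounded controls," *IEEE Trans. Circuits Syst. II*, vol. 54, 2007.

[11] S. S. Mousavi, M. H. Cohen, P. Mestres, and A. D. Ames, "Feasibility and explicit safety filters for control barrier functions in linear systems," arXiv:2604.04235, 2026.

[12] V. Blondel and J. N. Tsitsiklis, "NP-hardness of some linear control design problems," *SIAM J. Control Optim.*, vol. 35, 1997.

[13] N. Vlassis and R. M. Jungers, "Polytopic uncertainty for linear systems: New and old complexity results," *Systems Control Lett.*, 2014; arXiv:1310.1930.

[14] J. Löfberg, "Static output-feedback stabilization is NP-hard," arXiv:2609.16886, 2026.

[15] Z. Liu, "Computational complexity of static output feedback stabilization," arXiv:2610.00390, 2026.

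[16] M. E. Villanueva and B. Houska, "Verifying control invariance of H-polytopes is coNP-complete," arXiv:2610.36773, 2026.

[17] H. Schneider and M. Vidyasagar, "Cross-positive matrices," *SIAM J. Numer. Anal.*, vol. 7, 1970.

[18] A. Schrijver, *Theory of Linear and Integer Programming*. Wiley, 1986.

[19] J. Renegar, "On the computational complexity and geometry of the first-order theory of the reals, Part I," *J. Symbolic Comput.*, vol. 13, 1992.

[20] N. E. Mnëv, "The universality theorems on the classification problem of configuration varieties and convex polytopes varieties," *Lecture Notes in Math.*, vol. 1346, 1988.

[21] J. Matoušek, "Intersection graphs of segments and ∃R," arXiv:1406.2636, 2014.

[22] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.

[23] F. Blanchini and G. Giordano, "Polyhedral Lyapunov functions structurally ensure global asymptotic stability of dynamical networks iff the Jacobian is non-singular," *Automatica*, vol. 86, 2017.

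[24] J. C. Lagarias and Y. Wang, "The finiteness conjecture for the generalized spectral radius of a set of matrices," *Linear Algebra Appl.*, vol. 214, 1995.

[25] T. Matsui, "NP-hardness of linear multiplicative programming and related problems," *J. Global Optim.*, vol. 9, 1996.
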